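# MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: CLARKE AND STRONG STATIONARITY BY A SMOOTH PENALTY

Claude

*Autonomous unpublished manuscript*

We give a short proof of the multiplier theorem of Scheel and Scholtes for programs with vertical complementarity constraints and continuously differentiable data. The theorem states that a local minimizer is Clarke stationary if the tightened program satisfies the Mangasarian-Fromovitz constraint qualification, and strongly stationary with unique multipliers if it satisfies the strict version. Both assertions are read off from the gradient of a smooth penalty function. The proof uses only compactness and the vanishing of the gradient at an interior minimizer.

*Key words.* Clarke stationarity, strong stationarity, vertical complementarity constraints, Fritz John conditions, penalty function.

## 1. Introduction.

Complementarity constraints arise when an optimization problem contains an equilibrium model or the optimality conditions of another program (cf. Luo et al. 1996). Written as smooth equations and inequalities, they violate the Mangasarian-Fromovitz constraint qualification, and so they call for their own multiplier rules. The basic rule is Theorem 2 of Scheel and Scholtes (2000), which is the subject of this paper. It concerns the program

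$$
\begin{aligned}
\text{MPCC}\qquad \min\quad & f(x)\\
\text{s.t.}\quad & \min\{F_{k1}(x),\dots,F_{kl}(x)\}=0,\qquad k=1,\dots,m,\\
& g(x)\le 0,\\
& h(x)=0,
\end{aligned}
$$

where $f$, $F$, $g$, $h$ are continuously differentiable maps from $\mathbb R^n$ to $\mathbb R$, $\mathbb R^{m\times l}$, $\mathbb R^p$, $\mathbb R^q$, respectively. The difficulty lies in the signs of the multipliers for a row of $F$ in which several entries vanish.

The original proof of the first part of the theorem rests on the multiplier rule of Clarke (1976) for Lipschitzian programs. The second part is proved by constructing a descent direction and applying the Karush-Kuhn-Tucker theorem to a smooth piece of the feasible set.

More elementary arguments have since been found for $l=2$. Flegel and Kanzow (2003) obtain the second part from the classical Fritz John theorem. For the first part, the simplest proofs known to us are those of Kanzow and Schwartz (2010) and Harder (2021). Both establish a sharper conclusion, Mordukhovich stationarity, under weaker constraint qualifications. Kanzow and Schwartz introduce slack variables, minimize a penalty function with the slacks confined to the nonconvex complementarity set, and analyze the normal cones of that set (cf. also Andreani et al. 2019). Harder applies Farkas' lemma on every piece and combines the resulting multipliers through a max-min problem. To reach the theorem from his result one must also show that its constraint qualification implies one of Guignard type, which is usually done with the implicit function theorem.

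None of these steps is needed below. We apply the penalty argument of McShane (1973) for ordinary nonlinear programs to the function

$$
\psi(u)=\sum_{i=1}^l (u_i^-)^2+\prod_{i=1}^l (u_i^+)^2,
$$

where $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. This function is continuously differentiable and vanishes exactly where $\min_i u_i=0$. Its partial derivatives are all positive if $u>0$ and all nonpositive otherwise, which is the sign condition of Clarke stationarity. Leaving a factor out of the product fixes the sign of the corresponding derivative, and this leads to strong stationarity.

The ingredients have precedents. For $l=2$, functions such as $\psi$ are familiar as merit functions for complementarity problems (cf. Luo and Tseng 1997), as is the agreement in sign of their partial derivatives (cf. Geiger and Kanzow 1996). Wang et al. (2025, 2026) obtain Clarke stationary limit points from algorithms based on another smooth penalty, the Lasry-Lions double envelope. Our contribution is the resulting short proof, which covers both parts of the theorem for every $l$ and invokes no earlier multiplier rule.

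Section 2.1 derives a Fritz John condition and Section 2.2 deduces the theorem. Section 2.3, which is not needed for the proof, shows that a small change also gives Mordukhovich stationarity.

We close the introduction with some notation. Fix a feasible point $z$ and let

$$A=\{(k,i)\mid F_{ki}(z)=0\}.$$

Denote by $\mathcal I(z)$ the family of sets $I\subseteq A$ for which $I_k=\{i\mid (k,i)\in I\}$ is nonempty for every $k$. Since $z$ is feasible, $A\in\mathcal I(z)$. For $w=(\alpha,\Gamma,\lambda,\mu)$ the *Lagrangian* is

$$
L(x,w)=\alpha f(x)-\sum_{k,i}\Gamma_{ki}F_{ki}(x)+\sum_r\lambda_r g_r(x)+\sum_s\mu_s h_s(x).
$$

We call $w$ a *Fritz John vector* if $\nabla_xL(z,w)=0$ and

$$
\alpha\ge0,\qquad \lambda\ge 0,\qquad \Gamma_{ki}=0\ \text{ if } F_{ki}(z)>0,\qquad \lambda_r=0\ \text{ if } g_r(z)<0. \tag{1}
$$

A Fritz John vector with $\alpha=1$ is a *Lagrange multiplier*. These are the usual multipliers of the *tightened program*, in which the complementarity constraints are replaced by $F_{ki}(x)=0$ for $(k,i)\in A$ and $F_{ki}(x)\ge0$ for $(k,i)\notin A$.

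The two constraint qualifications of Scheel and Scholtes refer to the tightened program and have a common form. For a set $R\subseteq\{r\mid g_r(z)=0\}$ consider the following condition.

> $(\mathrm Q_R)$. The gradients $\nabla F_{ki}(z)$, $(k,i)\in A$, $\nabla g_r(z)$, $r\in R$, and $\nabla h_s(z)$, $s=1,\dots,q$, are linearly independent, and some vector $v$ orthogonal to all of them satisfies $\nabla g_r(z)v<0$ for every $r\notin R$ with $g_r(z)=0$.

The *Mangasarian-Fromovitz constraint qualification* (MFCQ) is $(\mathrm Q_\emptyset)$. The *strict Mangasarian-Fromovitz constraint qualification* (SMFCQ) requires a Lagrange multiplier $\bar w=(1,\bar\Gamma,\bar\lambda,\bar\mu)$ such that $(\mathrm Q_R)$ holds for $R=\{r\mid\bar\lambda_r>0\}$.

## 2. Stationarity conditions.

### 2.1. A Fritz John condition.

We begin with a statement that needs no constraint qualification.

**LEMMA 1.** *If $z$ is a local minimizer of MPCC and $I\in\mathcal I(z)$, then there is a nonzero Fritz John vector such that, for every $k$,*

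$$
\Gamma_{ki}\ge 0\quad\text{for } i\notin I_k,\qquad\qquad \Gamma_{ki}\Gamma_{kj}\ge0\quad\text{for } i,j\in I_k. \tag{2}
$$

**PROOF.** The function

$$
P(x)=\sum_{k,i}F_{ki}^-(x)^2+\sum_k\prod_{i\in I_k}F_{ki}^+(x)^2+\|g^+(x)\|^2+\|h(x)\|^2
$$

is nonnegative and continuously differentiable. It vanishes at $z$, and all its zeros are feasible for MPCC. Choose a closed ball $B$ centred at $z$ in which no feasible point has a smaller objective value than $z$. For $\nu=1,2,\dots$ let $x^\nu$ minimize $f(x)+\|x-z\|^2+\nu P(x)$ over $B$. Then

$$
f(x^\nu)+\|x^\nu-z\|^2+\nu P(x^\nu)\le f(z).
$$

Since $f$ is bounded on $B$, every accumulation point $x$ of the sequence satisfies $P(x)=0$, and therefore $f(x)+\|x-z\|^2\le f(z)\le f(x)$. Hence $x^\nu\to z$.

For large $\nu$ the point $x^\nu$ is interior to $B$, so the gradient of the minimized function vanishes there. This reads

$$
\nabla_xL(x^\nu,w^\nu)=-2(x^\nu-z), \tag{3}
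$$

where $w^\nu=(1,\Gamma^\nu,2\nu g^+,2\nu h)$,

$$
\Gamma^\nu_{ki}=
\begin{cases}
2\nu F_{ki}^- & \text{if } i\notin I_k,\\[4pt]
2\nu F_{ki}^- -2\nu F_{ki}^+\displaystyle\prod_{j\in I_k\setminus\{i\}}(F_{kj}^+)^2 & \text{if } i\in I_k,
\end{cases}
$$

all functions are evaluated at $x^\nu$, and an empty product equals one.

An entry $\Gamma^\nu_{ki}$ can be negative only if $i\in I_k$ and $F_{kj}(x^\nu)>0$ for all $j\in I_k$, and then $\Gamma^\nu_{kj}<0$ for all $j\in I_k$. Thus $w^\nu$ satisfies (2). It also satisfies (1) for large $\nu$, because $I\subseteq A$ and the inequalities that are strict at $z$ remain strict at $x^\nu$.

Conditions (1) and (2) are preserved under positive scaling and limits. Dividing (3) by $\|w^\nu\|\ge1$, we see that any accumulation point of the unit vectors $w^\nu/\|w^\nu\|$ has the required properties. □

### 2.2. Clarke and strong stationarity.

It remains to apply the lemma to the set $A$ and to the sets obtained from $A$ by deleting one element.

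**THEOREM 2** (Scheel and Scholtes 2000, Theorem 2). *Let $z$ be a local minimizer of MPCC.*

(1) *Under MFCQ the point $z$ is Clarke stationary, i.e., there is a Lagrange multiplier with*

$$\Gamma_{ki}\Gamma_{kj}\ge0\qquad\text{whenever } F_{ki}(z)=F_{kj}(z)=0.$$

(2) *Under SMFCQ the Lagrange multiplier is unique and $z$ is strongly stationary, i.e., the multiplier satisfies*

$$\Gamma_{ki}\ge0\qquad\text{whenever } F_{ki}(z)=F_{kj}(z)=0\text{ for some } j\ne i.$$

**PROOF.** Both parts use the following observation. Suppose $(\mathrm Q_R)$ holds, and let $u=(0,\Gamma,\lambda,\mu)$ satisfy $\nabla_xL(z,u)=0$ and (1), except that $\lambda_r$ may be negative for $r\in R$. Then $u=0$. Indeed, multiplying the equation by $v$ gives

$$\sum_{r\notin R,\ g_r(z)=0}\lambda_r\nabla g_r(z)v=0.$$

Every term is nonpositive, so $\lambda_r=0$ for $r\notin R$. The remaining entries of $u$ vanish by linear independence.

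(1) Apply Lemma 1 with $I=A$. The observation with $R=\emptyset$ excludes $\alpha=0$, and division by $\alpha$ gives the desired multiplier.

(2) Let $\bar w$ and $R$ be as in SMFCQ, and let $w=(\alpha,\Gamma,\lambda,\mu)$ be any Fritz John vector. Since $\bar\lambda_r=0$ for $r\notin R$, the observation applies to $u=w-\alpha\bar w$ and gives $w=\alpha\bar w$. So $\bar w$ is the only Lagrange multiplier, and every nonzero Fritz John vector is a positive multiple of it. If $F_{ki}(z)=F_{kj}(z)=0$ with $j\neq i$, then $I=A\setminus\{(k,i)\}$ belongs to $\mathcal I(z)$, and Lemma 1 yields $\bar\Gamma_{ki}\ge0$. □

The uniqueness of the multiplier under SMFCQ goes back to Kyparisis (1985). Its use for collecting sign conditions from different pieces appears in the proof of Theorem 4 of Scheel and Scholtes (2000) and in Flegel and Kanzow (2003).

Notice that the first part contains the Karush-Kuhn-Tucker theorem under the classical Mangasarian-Fromovitz condition: add to an ordinary program a variable $y$ and the constraint $\min\{y,1\}=0$. Any proof must therefore use or reprove that theorem. Beyond McShane's proof of it, the complementarity constraints have cost us only the product term in $P$ and the sign check after (3).

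The following program, Example 3 of Scheel and Scholtes (2000), shows how the vector in Lemma 1 depends on $I$ when the multiplier is not unique.

**EXAMPLE 3.** Minimize $x_1+x_2-x_3$ subject to $\min\{x_1,x_2\}=0$, $x_3-4x_1\le0$ and $x_3-4x_2\le0$. The origin is optimal and satisfies MFCQ with $v=(0,0,-1)$. Its Lagrange multipliers are given by

$$\lambda=(t,1-t),\qquad \Gamma=(1-4t,\ 4t-3),\qquad 0\le t\le1.$$

For $I_1=\{2\}$, $\{1,2\}$ and $\{1\}$, condition (2) holds precisely when $t$ lies in $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$, respectively. The origin is thus Clarke stationary. It is not strongly stationary, since the first and third intervals are disjoint.

### 2.3. Mordukhovich stationarity.

The sharper sign condition studied by Outrata (1999), Kanzow and Schwartz (2010) and Harder (2021) is obtained if the product is replaced by a minimum. The result is known (cf. Wang et al. 2026 for vertical constraints). The modified row penalty is the squared distance to the complementarity set, so this variant is essentially the argument of Kanzow and Schwartz with the slack variables eliminated.

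**PROPOSITION 4.** *If $z$ is a local minimizer of MPCC at which MFCQ holds, then there is a Lagrange multiplier in which each row of $\Gamma$ is nonnegative or has at most one nonzero entry.*

**PROOF.** In the proof of Lemma 1 take $I=A$ and replace the $k$th product in $P$ by $\min_{i\in I_k}F_{ki}^+(x)^2$. The new function is continuous, nonnegative and has the same zeros, so again $x^\nu\to z$.

For fixed large $\nu$, let $i_k$ minimize $F_{ki}(x^\nu)$ over $i\in I_k$. Substituting $F_{ki_k}^+(x)^2$ for the $k$th minimum gives a continuously differentiable majorant of the minimized function, with the same value at $x^\nu$. Hence $x^\nu$ also minimizes the majorant over $B$, and (3) holds with

$$\Gamma^\nu_{ki_k}=-2\nu F_{ki_k}(x^\nu),\qquad \Gamma^\nu_{ki}=2\nu F_{ki}^-(x^\nu)\quad\text{for } i\ne i_k.$$

As before, $w^\nu$ satisfies (1). If row $k$ of $\Gamma^\nu$ has a negative entry, then $F_{ki_k}(x^\nu)>0$. In that case $F_{ki}(x^\nu)>0$ for all $i\in I_k$, and the other entries of the row vanish. The asserted property of the rows is preserved under positive scaling and limits. Normalizing and passing to an accumulation point gives a nonzero Fritz John vector with this property, and $\alpha>0$ as in the proof of Theorem 2. □

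## 3. Conclusion.

We have derived both parts of the multiplier theorem of Scheel and Scholtes, under its original hypotheses, by differentiating a smooth penalty function. The argument makes no use of the rows of $F$ having equal length, so it applies unchanged when $l$ depends on $k$. We have not addressed constraint qualifications of Abadie or Guignard type, nor the second order and stability results of their paper.
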